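# Dual-Regularized Riccati Gains as Feedback Laws: A Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the gains of the dual-regularized Riccati recursion [1] can be used as feedback for the original, unregularized dynamics. Let $\theta$ be the factor by which a regularized Newton step contracts the dynamics defects, maximized over the tails of the horizon. For convex problems with $n$ states, we prove that $\theta<\sin^2(\pi/(4n))$ implies a bound on the closed-loop gain that is independent of the horizon, for arbitrary time-varying data. The constant is optimal for every $n$: above it, there are time-invariant problems whose closed loop is unstable. For horizon $N$ and unrestricted state dimension, we show that the threshold has order $1/\log^2N$. The bounds can be certified by one additional associative scan. In the limit of zero regularization, they show that time-varying LQR is within a factor $2n$ of the best worst-case disturbance attenuation.

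**Keywords:** Optimal Control, Riccati Recursion, Dual Regularization, Robust Stability

## I. Introduction

### A. Riccati Gains as Feedback

The backward pass of a Riccati recursion produces affine control laws $u_i=K_ix_i+k_i$. These laws have two uses. Inside an optimizer, they recover the Newton step and drive rollouts of the dynamics. On a physical system, they reject disturbances between two calls to the optimizer [2]. For a standard linear-quadratic regulator (LQR) problem, both uses are justified, because the laws are optimal for the given dynamics.

### B. Motivation

Sousa-Pinto and Orban [1] derive Riccati recursions for *dual-regularized* LQR problems, which arise in regularized interior-point methods and in proximal methods [3]. In these problems, the dynamics may be violated at a quadratic price. The forward pass uses this freedom at every stage, and the gains are computed on the assumption that it will. A physical system has no such freedom.

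This does not affect the results of [1], which use the gains only to solve a linear system. It does raise a question: *if the regularization is small enough for the Newton step to be accurate, are the gains a good controller?*

### C. Contributions

We associate with the recursion $n$ *penalty angles* $\phi_1\ge\dots\ge\phi_n$, which measure how much of the regularized value is paid as penalty. Let

$$\omega=\min\Big\{2\sum_{a=1}^n\phi_a,\ \lceil\log_2(N+2)\rceil\,\phi_1\Big\}.\tag{1}$$

Our main result is that, if $\omega<\pi/2$, the true closed loop has gain at most $\tan\omega$ (Theorems 1 and 2). It requires no controllability, no lower bound on the state costs, and no limit on how quickly the data vary.

We derive from it a suboptimality bound for rollouts, a rule for choosing the penalty parameter, and a certificate computable in $O(\log N)$ parallel time (Section V).

We also prove that both terms in (1) are sharp. The first gives the exact worst-case gain and the exact stability threshold (Theorem 3). The second has the optimal order in $N$ (Theorem 4).

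### D. Related Work

The recursion for the gains is the risk-seeking recursion of Jacobson [4]. Sufficient conditions for stability at large penalties appear in [5] for a related penalized controller. Perturbation bounds for LQR, such as [6], depend on the norm of the Riccati solution relative to a lower bound on the costs. Our condition is independent of the state coordinates and has an optimal constant. For $n=1$, it corresponds to the classical gain margin of $1/2$ [7].

The closest inequalities come from model reduction. The gain of a stable, strictly proper, time-invariant system is at most twice the sum of its Hankel singular values [8]. Vinnicombe [9] gives related bounds in terms of sums of angles, and the time-invariant case of Theorem 1 should be regarded as a relative of these. The time-varying bounds of [10], [11] grow as the singular values fluctuate in time. Theorem 1 has no such loss.

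Our proof borrows an idea from the matrix Carleson embedding theorem of Culiuc and Treil [12]: prove a dissipation inequality for a one-parameter family of matrix inverses, then extrapolate in the parameter. They obtain a linear inequality with a constant polynomial in the dimension. We obtain a nonlinear inequality with the exact constant by interpolating at the extrema of a Chebyshev rational function [13].

The bisection in Section IV follows the classical argument for triangular truncation [14]. The examples in Section VI are modeled on balanced canonical forms [15].

## II. Background

### A. Dual-Regularized LQR

Let $N\ge1$, $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $v=(x_0,u_0,\dots,x_N)$. We write $\|x\|_Z^2=x^TZx$.

**Definition 1.** Let $f(v)=\frac12v^THv+q^Tv$, where $H$ is block diagonal with blocks

$$H_i=\begin{bmatrix}Q_i&M_i\\M_i^T&R_i\end{bmatrix}\succeq0\quad(i<N),\qquad Q_N\succeq0,$$

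and $R_i\succ0$. Let $Cv+c$ be the vector of dynamics defects, with blocks $c_0-x_0$ and $A_ix_i+B_iu_i+c_{i+1}-x_{i+1}$. The LQR problem is $f^*=\min\{f(v):Cv+c=0\}$. Given $\Delta=\operatorname{diag}(\Delta_0,\dots,\Delta_N)\succ0$, the dual-regularized LQR problem is

$$Hv+C^Ty=-q,\qquad Cv+c=\Delta y.\tag{2}$$

Equivalently, $v$ minimizes $f(v)+\frac12\|Cv+c\|^2_{\Delta^{-1}}$.

By [1, Theorem 4], the unique solution of (2) satisfies $u_i=K_ix_i+k_i$, where $P_N=L_N=Q_N$ and

$$\begin{aligned}
W_i&=P_i(I+\Delta_iP_i)^{-1},\qquad G_i=R_i+B_i^TW_{i+1}B_i,\\
K_i&=-G_i^{-1}(B_i^TW_{i+1}A_i+M_i^T),\qquad \bar A_i=A_i+B_iK_i,\\
L_i&=\begin{bmatrix}I\\K_i\end{bmatrix}^TH_i\begin{bmatrix}I\\K_i\end{bmatrix},\qquad P_i=L_i+\bar A_i^TW_{i+1}\bar A_i .
\end{aligned}\tag{3}$$

The matrices $P_i,W_i,L_i$ are positive semidefinite. The state pivots are $S_i=P_i+\Delta_i^{-1}$, and $P_i-W_i=P_iS_i^{-1}P_i$.

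If $q=0$ and $c_1=\dots=c_N=0$, then $k_i=0$, $x_0=(I+\Delta_0P_0)^{-1}c_0$, and the forward pass is

$$x_{i+1}=F_ix_i,\qquad y_i=P_ix_i,\qquad F_i=(I+\Delta_{i+1}P_{i+1})^{-1}\bar A_i.\tag{4}$$

### B. The Closed Loop

**Definition 2.** The *true closed loop* with disturbance $d=(d_0,\dots,d_N)$ is

$$x_0=d_0,\qquad x_{i+1}=\bar A_ix_i+d_{i+1}.$$

Its cost is $J(d)=\sum_{i=0}^N\|x_i\|^2_{L_i}$, and its *gain* is $\max_{d\ne0}J(d)^{1/2}/\|d\|_{\Delta^{-1}}$.

The true closed loop evolves by $\bar A_i$, whereas the forward pass evolves by $F_i$. The next example shows that well-behaved pivots do not make the two agree in stability.

**Example 1.** Take scalar data $A>1$, $B=R=1$, $Q=M=0$, $\Delta_i=2$, and $Q_N=P=(A^2-1)/3$. Then $P_i=P$ for all $i$, and

$$F=\frac1A<1,\qquad \bar A=\frac{2A^2+1}{3A}>1.$$

The inertia certificate of [1, Theorem 5] holds. The pivots $G_i$ and $1+\Delta_iP_i$ even tend to $1$ as $A\downarrow1$. Nevertheless, the true closed loop is unstable.

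We will need trajectories that start later. A trajectory *started at stage $k$ from $\xi$* is defined by $\xi_k=\xi$, $x_i=\xi_i+d_i$, and $\xi_{i+1}=\bar A_ix_i$. Its deviations from the forward pass are

$$e_i=x_i-(I+\Delta_iP_i)^{-1}\xi_i.$$

Thus $x_{i+1}=F_ix_i+e_{i+1}$, and $(\xi,d)\mapsto(\xi,e)$ is a linear bijection. Definition 2 is the case $k=0$, $\xi=0$.

**Lemma 1.** Every such trajectory satisfies

$$\sum_{i=k}^N\Big(\|x_i\|_{L_i}^2+\|d_i\|^2_{\Delta_i^{-1}}\Big)=\|\xi\|_{W_k}^2+\sum_{i=k}^N\|e_i\|_{S_i}^2.$$

*Proof.* Completing the square in $x_i$ gives

$$\|x_i\|^2_{P_i}+\|x_i-\xi_i\|^2_{\Delta_i^{-1}}=\|\xi_i\|^2_{W_i}+\|e_i\|^2_{S_i}.$$

By (3), $\|x_i\|^2_{P_i}=\|x_i\|^2_{L_i}+\|\xi_{i+1}\|^2_{W_{i+1}}$, with the last term absent for $i=N$. Summing over $i$ proves the claim. ∎

### C. Penalty Angles

Let $D_i=P_i\Delta_iP_i$. Starting from $E_N=L_N$ and $O_N=D_N$, define

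$$E_i=L_i+F_i^TE_{i+1}F_i,\qquad O_i=D_i+F_i^TO_{i+1}F_i.\tag{5}$$

Along the forward pass (4), $\|x_k\|^2_{E_k}$ is the remaining cost and $\|x_k\|^2_{O_k}=\sum_{i\ge k}\|y_i\|^2_{\Delta_i}$ is the remaining penalty.

Since $(I+P_i\Delta_i)W_i(I+\Delta_iP_i)=P_i+D_i$, (3) can be written as $P_i=L_i+F_i^T(P_{i+1}+D_{i+1})F_i$. Backward induction gives

$$E_i+O_i=P_i+D_i.\tag{6}$$

This matrix has the same range as $P_i$.

**Definition 3.** Let $\sin^2\phi_{i,1}\ge\dots\ge\sin^2\phi_{i,n}$, with $\phi_{i,a}\in[0,\pi/2]$, be the eigenvalues of $(E_i+O_i)^{-1}O_i$ on $\operatorname{range}P_i$, padded with zeros. The *penalty angles* are $\phi_a=\max_i\phi_{i,a}$.

These angles are controlled by the accuracy of the Newton step. The *$k$-th tail problem* is obtained by deleting the stages before $k$, so that $c_k$ becomes the initial state.

**Definition 4.** The *contraction factor* $\theta$ is the least number such that the solution of (2) with $q=0$ satisfies

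$$\|Cv+c\|_{\Delta^{-1}}\le\theta\,\|c\|_{\Delta^{-1}}$$

for every tail problem and every $c$. The *attenuation level* $\gamma\ge0$ is the least number such that $\min\{v^THv:Cv+c=0\}\le\gamma^2\|c\|^2$ for every tail problem and every $c$.

When the method of [1] is applied with unit steps to an LQR problem, every step after the first has $q=0$. Hence $\theta$ is its linear convergence rate on the worst tail. The level $\gamma$ does not depend on $\Delta$. It is a lower bound on the gain, measured against $\|d\|$, of every linear state feedback.

**Lemma 2.** The contraction factor is the least $\theta\ge0$ such that, for $q=0$, every tail problem, and every $c$,

$$\|y\|_\Delta^2\le\theta\big(\|v\|_H^2+\|y\|^2_\Delta\big).\tag{7}$$

Consequently, $\sin^2\phi_1\le\theta$. If $\Delta=\eta^{-1}I$, then $\theta=\gamma^2/(\eta+\gamma^2)$.

*Proof.* Fix a tail and write $y=\Gamma c$. The matrix $\Gamma$ is symmetric, because $-\Gamma$ is a diagonal block of the inverse of the symmetric matrix of (2). Moreover, (2) gives $c^T\Gamma c=\|v\|_H^2+\|y\|_\Delta^2$, so $\Gamma\succeq0$.

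The contraction factor of this tail is the largest eigenvalue of $\Delta^{1/2}\Gamma\Delta^{1/2}$. This is the least $\theta\ge 0$ with $\Gamma\Delta\Gamma\preceq\theta\Gamma$, which is (7). Taking $c=((I+\Delta_kP_k)x,0,\dots,0)$ in (7) yields $O_k\preceq\theta(E_k+O_k)$.

Finally, let $c^T\Gamma^0c$ be the unregularized minimum in Definition 4. If $\Delta=\eta^{-1}I$, then

$$c^T\Gamma c=\min_d\big(\|c-d\|^2_{\Gamma^0}+\eta\|d\|^2\big).$$

Each eigenvalue $\sigma$ of $\Gamma^0$ therefore corresponds to the eigenvalue $\sigma/(\eta+\sigma)$ of $\eta^{-1}\Gamma$. ∎

## III. Bound in the State Dimension

We begin with two extrapolation lemmas. Their nodes and weights depend only on upper bounds for the angles, so the same ones can be used at every stage.

**Lemma 3.** Let $t_1\ge\dots\ge t_n>0$ and suppose that $\Phi=\sum_a\arctan t_a<\pi/4$. There are nodes $s_1,\dots,s_n>1$ and weights $\mu_j>0$, with $\sum_j\mu_j=\sin^2 2\Phi$, such that

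$$\|r(1)\|^2\le\sum_{j=1}^n\mu_j\,s_j\,\|r(s_j)\|^2$$

whenever $r=p/\chi$, $p$ is a vector polynomial of degree less than $n$, and $\chi(s)=\prod_a(1+m_as)$ with $0\le m_a\le t_a^2$.

*Proof.* The function $\beta(\tau)=2\sum_a\arctan(t_a\tau)$ increases from $0$ to $n\pi$ on $[0,\infty)$. Define $\tau_j$ by $\beta(\tau_j)=(j-\frac12)\pi$, and let $s_j=\tau_j^2$. Since $\beta(1)=2\Phi<\pi/2$, we have $1<s_1<\dots<s_n$.

Let $\ell_j$ be the Lagrange basis polynomials for these nodes. The number $\ell_j(1)=\prod_{l\ne j}(s_l-1)/(s_l-s_j)$ has sign $(-1)^{j-1}$. Set

$$\bar\chi(s)=\prod_a(1+t_a^2s),\qquad \alpha_j=\frac{|\ell_j(1)|\,\bar\chi(s_j)}{\tau_j\,\bar\chi(1)}.$$

We have $e^{\mathrm i\beta(\tau)}=\prod_a(1+\mathrm it_a\tau)^2/\bar\chi(\tau^2)$. The imaginary part of the numerator is an odd polynomial of degree less than $2n$. Hence

$$\sin\beta(\tau)=\tau\,\bar p(\tau^2)/\bar\chi(\tau^2),\qquad \deg\bar p<n.$$

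In particular, $\bar p(s_j)=(-1)^{j-1}\bar\chi(s_j)/\tau_j$. Lagrange interpolation gives

$$\sin2\Phi=\frac{\bar p(1)}{\bar\chi(1)}=\sum_j\alpha_j.$$

For $s>1$, the ratio $(1+ms)/(1+m)$ increases with $m\ge0$. Thus $\chi(s_j)/\chi(1)\le\bar\chi(s_j)/\bar\chi(1)$. Interpolating $p$, we obtain

$$\|r(1)\|\le\sum_j|\ell_j(1)|\frac{\chi(s_j)}{\chi(1)}\|r(s_j)\|\le\sum_j\alpha_j\tau_j\|r(s_j)\|.$$

The Cauchy–Schwarz inequality proves the claim with $\mu_j=\alpha_j\sin2\Phi$. ∎

**Lemma 4.** In the setting of Lemma 3, let $E\succ0$ and $0\preceq O^-\preceq O$ be matrices of order at most $n$. Suppose that the $a$-th largest eigenvalue of $E^{-1}O$ is at most $t_a^2$ for each $a$. For any vector $\lambda$, the function

$$\psi(s)=\lambda^T\big[(E+sO^-)^{-1}-(E+sO)^{-1}\big]\lambda$$

satisfies $\psi(1)\le\sum_j\mu_j\psi(s_j)$.

*Proof.* For $\sigma\in[0,1]$, let

$$O^\sigma=O^-+\sigma(O-O^-),\qquad r_\sigma(s)=(O-O^-)^{1/2}(E+sO^\sigma)^{-1}\lambda.$$

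Differentiating $\lambda^T(E+sO^\sigma)^{-1}\lambda$ in $\sigma$ gives

$$\psi(s)=\int_0^1s\,\|r_\sigma(s)\|^2\,d\sigma.$$

By Cramer's rule, $r_\sigma$ is a polynomial of degree less than $n$ divided by $\prod_a(1+m_as)$. Here the $m_a$ are the ordered eigenvalues of $E^{-1}O^\sigma$, padded with zeros. Since $0\preceq O^\sigma\preceq O$, we have $0\le m_a\le t_a^2$. Apply Lemma 3 to $r_\sigma$ and integrate. ∎

We can now prove the main bound.

**Theorem 1.** If $\Phi=\sum_a\phi_a<\pi/4$, the true closed loop has gain at most $\tan2\Phi$.

*Proof.* The argument uses only $\phi_{i,a}\le\phi_a$. We may therefore assume that all $\phi_a$ are positive, by increasing them slightly and passing to the limit. Let $s_j,\mu_j$ be given by Lemma 3 with $t_a=\tan\phi_a$.

Fix $d$, write $J=J(d)$, and define the adjoint sequence

$$\lambda_N=L_Nx_N,\qquad\lambda_i=L_ix_i+F_i^T\lambda_{i+1}.$$

Since $e_0=x_0$ and $e_{i+1}=x_{i+1}-F_ix_i$, summation by parts gives $J=\sum_i\lambda_i^Te_i$. By Cauchy–Schwarz and Lemma 1,

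$$J^2\le\Big(\sum_i\|\lambda_i\|^2_{S_i^{-1}}\Big)\big(J+\|d\|^2_{\Delta^{-1}}\big).\tag{8}$$

It remains to bound the first factor.

For $Z\succeq0$, let $[\lambda]_Z=\sup_x(2\lambda^Tx-x^TZx)$. This quantity is nonnegative and nonincreasing in $Z$. It is finite exactly when $\lambda\in\operatorname{range}Z$, and then equals $\lambda^TZ^{-1}\lambda$, with the inverse taken on the range.

For $s>0$, set

$$Z_i=E_i+sO_i,\qquad Z_i^-=E_i+s(O_i-D_i).$$

By (5), $Z_i^-=L_i+F_i^TZ_{i+1}F_i$, where terms indexed by $N+1$ are zero. For every $x$,

$$2\lambda_i^Tx-\|x\|^2_{Z_i^-}=\big(2x_i^TL_ix-\|x\|^2_{L_i}\big)+\big(2\lambda_{i+1}^TF_ix-\|F_ix\|^2_{Z_{i+1}}\big).$$

Taking suprema and using $Z_i^-\preceq Z_i$, we get

$$[\lambda_i]_{Z_i}\le[\lambda_i]_{Z_i^-}\le\|x_i\|^2_{L_i}+[\lambda_{i+1}]_{Z_{i+1}}.$$

All these quantities are finite, by backward induction. Let $\psi_i(s)=[\lambda_i]_{Z_i^-}-[\lambda_i]_{Z_i}$. Summing over $i$ gives

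$$\sum_{i=0}^N\psi_i(s)\le J\qquad\text{for every }s>0.\tag{9}$$

At $s=1$, (6) gives $Z_i^-=P_i$ and $Z_i=P_i+D_i$. Finiteness implies that $\lambda_i=P_i\zeta$ for some $\zeta$. The two suprema are attained at $\zeta$ and $(I+\Delta_iP_i)^{-1}\zeta$, respectively. Therefore

$$\psi_i(1)=\zeta^T(P_i-W_i)\zeta=\|\lambda_i\|^2_{S_i^{-1}}.\tag{10}$$

The matrices $E_i$, $O_i$ and $O_i-D_i$ are positive semidefinite, and by (6) they vanish on $\ker P_i$. On $\operatorname{range}P_i$, the matrix $E_i$ is positive definite because $\phi_1<\pi/2$. The eigenvalues of $E_i^{-1}O_i$ on this subspace are $\tan^2\phi_{i,a}\le t_a^2$. Lemma 4 thus applies to each $\psi_i$. Together with (9) and (10), it yields

$$\sum_i\|\lambda_i\|^2_{S_i^{-1}}\le\sum_j\mu_j\sum_i\psi_i(s_j)\le J\sin^22\Phi.$$

Substituting in (8) gives $J\le\sin^2(2\Phi)\,(J+\|d\|^2_{\Delta^{-1}})$. Rearranging, $J\le\tan^2(2\Phi)\,\|d\|^2_{\Delta^{-1}}$. ∎

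## IV. Bound in the Horizon

The second bound uses only $\phi_1$, which we assume to be less than $\pi/2$.

Let $\mathcal H$ be the Euclidean space of sequences $(z_i,w_i)_{i=0}^N$ with $z_i,w_i\in\mathbb R^n$. The *signal* of a trajectory started at stage $k$ is

$$z_i=L_i^{1/2}x_i,\qquad w_i=\Delta_i^{-1/2}d_i\qquad(i\ge k),$$

extended by zero for $i<k$. We use the following subspaces of $\mathcal H$.

- $\mathcal X_k$ consists of the signals started at stage $k$ with $e=0$.
- $\mathcal Y_i$ consists of the signals with $\xi=0$ and $e_j=0$ for $j\ne i$. It does not depend on the starting stage $k\le i$.
- $\mathcal W$ consists of the sequences with $z=0$, and $\mathcal W[j,l)$ of those elements of $\mathcal W$ supported on $j\le i<l$.
- $\mathcal M_k$ consists of the sequences supported on $i\ge k$ and orthogonal to $\mathcal X_k$. We set $\mathcal M_{-1}=\mathcal H$ and $\mathcal M_{N+1}=\{0\}$.

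By Lemma 1 and polarization, $\mathcal X_k,\mathcal Y_k,\dots,\mathcal Y_N$ are mutually orthogonal. Deleting stage $k$ from a signal in $\mathcal X_k$ gives a signal in $\mathcal X_{k+1}$, so $\mathcal M_{k+1}\subseteq\mathcal M_k$.

Let $\Pi_k$ be the orthogonal projection onto $\mathcal M_k$. For $-1\le j<l\le N+1$, define

$$\mathcal V(j,l)=\Pi_j\,\mathcal W[j,l).$$

Since $\Pi_l\Pi_j=\Pi_l$ vanishes on $\mathcal W[j,l)$, we have $\mathcal V(j,l)\subseteq\mathcal M_j\cap\mathcal M_l^\perp$. The latter spaces are mutually orthogonal for disjoint intervals.

**Lemma 5.** We have $\mathcal V(-1,N+1)=\mathcal W$, and $\mathcal V(i,i+1)=\mathcal Y_i$ for $0\le i\le N$.

*Proof.* The first identity holds because $\Pi_{-1}=I$.

For the second, start a trajectory at stage $i$ from $\xi=-d_i$, with no later disturbances. All its states are zero, so its signal is an arbitrary element of $\mathcal W[i,i+1)$. Its only deviation is $e_i=(I+\Delta_iP_i)^{-1}d_i$, which is also arbitrary. The signal is thus the sum of an element of $\mathcal X_i$ and the element of $\mathcal Y_i$ with deviation $e_i$. The projection $\Pi_i$ removes the former and fixes the latter. ∎

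**Lemma 6.** If $j<k<l$ and $g\in\mathcal V(j,k)\oplus\mathcal V(k,l)$, then

$$\operatorname{dist}\big(g,\mathcal V(j,l)\big)\le\|g\|\sin\phi_1.$$

*Proof.* A signal in $\mathcal X_k$ has $d_i=-\Delta_iP_ix_i$. Hence $\|z\|^2=\|x_k\|^2_{E_k}$ and $\|w\|^2=\|x_k\|^2_{O_k}$. The orthogonal projection from $\mathcal X_k$ to $\mathcal W$ therefore has norm at most $\sin\phi_1$. So does its adjoint, the projection from $\mathcal W$ to $\mathcal X_k$.

Write $g=\Pi_jw'+\Pi_kw''$, with $w'\in\mathcal W[j,k)$ and $w''\in\mathcal W[k,l)$. The vector $w''-\Pi_kw''$ is the projection of $w''$ onto $\mathcal X_k$. Thus, if $w''\ne0$, the angle between $w''$ and $\Pi_kw''$ is at most $\phi_1$. In all cases, some scalar $\alpha$ satisfies

$$\|\Pi_kw''-\alpha w''\|\le\|\Pi_kw''\|\sin\phi_1\le\|g\|\sin\phi_1.$$

Finally, $\Pi_j(w'+\alpha w'')$ belongs to $\mathcal V(j,l)$ and differs from $g$ by $\Pi_j(\Pi_kw''-\alpha w'')$. ∎

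**Theorem 2.** Let $\nu=\lceil\log_2(N+2)\rceil$. If $\nu\phi_1<\pi/2$, the true closed loop has gain at most $\tan(\nu\phi_1)$.

*Proof.* Bisect the integer interval $[-1,N+1)$ repeatedly. After $\nu$ rounds, all intervals are singletons. Let $\mathcal V_r$ be the orthogonal sum of the spaces $\mathcal V(j,l)$ over the intervals present after round $r$.

By Lemma 5, $\mathcal V_0=\mathcal W$. Also, $\mathcal V_\nu=\bigoplus_i\mathcal Y_i$ is the space of signals of the true closed loop.

Apply Lemma 6 to each interval that is split in round $r$. The errors lie in mutually orthogonal spaces $\mathcal M_j\cap\mathcal M_l^\perp$. Hence every nonzero vector of $\mathcal V_r$ makes an angle of at most $\phi_1$ with some nonzero vector of $\mathcal V_{r-1}$.

By the triangle inequality for angles, every nonzero closed-loop signal is within angle $\nu\phi_1$ of $\mathcal W$. This means that $\|z\|\le\tan(\nu\phi_1)\|w\|$. ∎

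## V. Stability Certification

Let $\omega$ be given by (1), and let

$$\kappa=\min\{2n,\ \lceil\log_2(N+2)\rceil\}.$$

Since $\omega\le\kappa\phi_1$, Lemma 2 shows that $\omega<\pi/2$ whenever

$$\theta<\sin^2\frac{\pi}{2\kappa}.\tag{11}$$

For example, $\theta\le0.038$ suffices for every $n$ when $N\le254$.

**Corollary 1.** Suppose that $\omega<\pi/2$, and let $(v,y)$ solve (2). Let $\hat v$ be the rollout of the laws $u_i=K_ix_i+k_i$ through the exact dynamics $C\hat v+c=0$. Then

$$f(\hat v)-f^*\le\tfrac12\tan^2(\omega)\,\|y\|^2_\Delta.$$

If $q=0$, then $f(\hat v)\le(1+\theta\tan^2\omega)f^*$.

*Proof.* By (2), $\hat v-v$ is the trajectory of the true closed loop with $d=\Delta y$. Theorems 1 and 2 give $\|\hat v-v\|_H^2\le\tan^2(\omega)\|y\|_\Delta^2$.

The point $v$ minimizes the Lagrangian $\mathcal L(v')=f(v')+y^T(Cv'+c)$. Hence $\mathcal L(v)\le f^*$ and

$$f(\hat v)=\mathcal L(\hat v)=\mathcal L(v)+\tfrac12\|\hat v-v\|^2_H.$$

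This proves the first claim. If $q=0$, the penalized optimal value $\frac12(\|v\|_H^2+\|y\|_\Delta^2)$ is at most $f^*$, and (7) gives the second. ∎

For small $\kappa^2\theta$, the relative suboptimality is therefore $O(\kappa^2\theta^2)$.

Call a problem *stationary* if its stage data do not depend on $i$ and $Q_N=P\succ0$ is a fixed point of (3). It then defines the same matrix $\bar A$ for every horizon.

**Corollary 2.** If a stationary problem satisfies $\sup_N\sum_a\phi_a<\pi/4$, then $\bar A$ has spectral radius less than $1$. In particular, this holds if $\sup_N\theta<\sin^2(\pi/(4n))$.

*Proof.* Take $d=(x_0,0,\dots,0)$. For $i\ge1$, we have $e_i=S^{-1}P\bar A^ix_0$. Lemma 1 and Theorem 1 bound $\sum_i\|e_i\|_S^2$ independently of $N$. Since $P$ is nonsingular, $\bar A^ix_0\to0$ for every $x_0$. ∎

**Corollary 3.** Let $\Delta=\eta^{-1}I$. If $\eta>\gamma^2\cot^2(\pi/(2\kappa))$, then

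$$J(d)^{1/2}\le\sqrt\eta\,\tan\!\Big(\kappa\arctan\frac{\gamma}{\sqrt\eta}\Big)\,\|d\|.$$

The gains of the standard LQR problem satisfy $J(d)^{1/2}\le\kappa\gamma\|d\|$.

*Proof.* By Lemma 2, $\tan\phi_1\le\gamma/\sqrt\eta$, so Theorems 1 and 2 apply. The recursion (3) is continuous at $\Delta=0$. Letting $\eta\to\infty$ gives the last claim. ∎

Neither $\theta$ nor $\gamma$ has to be computed in order to certify a given factorization. By (6), $\phi_1\le\phi$ holds for $\phi\in[0,\pi/2]$ if and only if

$$\sin^2(\phi)\,(P_i+D_i)-O_i\succeq0\qquad(i=0,\dots,N).\tag{12}$$

If (12) holds for some $\phi<\pi/(2\kappa)$, the gain is at most $\tan(\kappa\phi)$.

The matrices $O_i$ can be computed from (5) in $O(Nn^3)$ sequential time. In parallel, the maps $O\mapsto D+F^TOF$ compose according to the associative rule

$$(D,F)\circ(D',F')=(D+F^TD'F,\ F'F).$$

A reverse scan thus produces all $O_i$ in $O(\log N)$ rounds of matrix products, without inversions. The tests (12) are independent of each other.

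## VI. Sharpness

Fix distinct numbers $t_1>\dots>t_n>0$, and let $\Phi=\sum_a\arctan t_a$. Write $\mathbf 1$ for the all-ones vector, and set

$$T=\operatorname{diag}(t_a),\quad t=T\mathbf 1,\quad\Sigma=I+T^2,\quad\Omega_{ab}=\frac1{t_a+t_b},\quad\Xi=\Omega-T\Omega T.$$

The matrix $\Omega$ is positive definite, since it is the Gram matrix of the functions $e^{-t_a\tau}$ on $[0,\infty)$. It satisfies

$$T\Omega+\Omega T=\mathbf 1\mathbf 1^T.\tag{13}$$

**Lemma 7.** Define $g\in\mathbb R^n$ by the partial fraction expansion

$$\prod_a\frac{s-t_a}{s+t_a}=1-\sum_b\frac{g_b}{s+t_b},\tag{14}$$

and let $z=\Sigma^{-1}g$. Then $z^T\Xi z=\frac12\sin4\Phi$. If $\Phi<\pi/4$, the vector $w=\tan(2\Phi)T^{-1}z-z$ satisfies $\Xi Tw=t$ and $|\mathbf 1^Tw|=\tan2\Phi$.

*Proof.* Evaluating (14) at $s=t_a$, $s=\mathrm i$, and $s=0$ gives, in turn,

$$\Omega\Sigma z=\mathbf 1,\qquad 1-t^Tz+\mathrm i\,\mathbf 1^Tz=e^{2\mathrm i\Phi},\qquad\mathbf 1^TT^{-1}z=\cos2\Phi-(-1)^n.$$

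By (13), $\Xi=\Omega\Sigma-\mathbf 1t^T$ and $\Xi T=\mathbf 1\mathbf 1^T-T\Omega\Sigma$. Therefore

$$\Xi z=\cos(2\Phi)\,\mathbf 1,\qquad\Xi Tz=\sin(2\Phi)\,\mathbf 1-t.$$

It follows that $z^T\Xi z=\cos2\Phi\sin2\Phi$, that $\Xi Tw=t$, and that $\mathbf 1^Tw=-(-1)^n\tan2\Phi$. ∎

**Example 2.** Let $h>0$, $X=T\Omega$, and

$$\begin{gathered}
A=I+hX,\qquad B=(AA^T-I)^{1/2},\qquad Q=M=0,\qquad R=I,\\
\Delta_i=T^2-A^{-1}T^2A^{-T},\qquad Q_N=P=(I+A^{-1}T^2A^{-T})^{-1}.
\end{gathered}$$

These data satisfy Definition 1, because (13) gives

$$AA^T-I=h\mathbf 1\mathbf 1^T+h^2XX^T\succ0,\qquad A\Delta_iA^T=h\,tt^T+h^2XT^2X^T\succ0.\tag{15}$$

**Lemma 8.** Example 2 is stationary. For every $N$, it satisfies $\tan\phi_a\le t_a$ and $\theta\le t_1^2/(1+t_1^2)$. With $\Lambda=T\Sigma^{-1}$,

$$\bar A=\Sigma(A^T+A^{-1}T^2)^{-1}=I-h\,\Xi\Lambda+O(h^2).\tag{16}$$

*Proof.* We have $W=(P^{-1}+\Delta_i)^{-1}=\Sigma^{-1}$, so $W^{-1}+BB^T=AA^T+T^2$. For $Q=M=0$ and $R=I$, one step of (3) returns the matrix $A^T(W^{-1}+BB^T)^{-1}A$, which equals $P$. It also gives $\bar A=W^{-1}(W^{-1}+BB^T)^{-1}A$, which is the first expression in (16). The expansion follows from $X^T-XT^2=\Xi T$.

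For any tail problem with $q=0$, (2) gives $y_i=A^Ty_{i+1}$, $u_i=-B^Ty_{i+1}$, and $y_N=Px_N$. Hence

$$\|u_i\|^2=\|y_i\|^2-\|y_{i+1}\|^2,\qquad\|x_N\|_P^2\ge\|y_N\|^2,\qquad\|y_i\|^2_{\Delta_i}=\|Ty_i\|^2-\|TA^{-T}y_i\|^2.$$

Summing from stage $k$ yields $\|v\|_H^2\ge\|y_k\|^2$ and $\|y\|^2_\Delta\le\|Ty_k\|^2$. The bound on $\theta$ follows from (7).

Along the forward pass, $y_k=Px_k$. Thus $E_k\succeq P^2$ and $O_k\preceq PT^2P$, and the min-max principle gives $\tan\phi_{k,a}\le t_a$. ∎

**Theorem 3.** Example 2 has the following properties.

1. If $\Phi<\pi/4$, the supremum of its gain over $h$ and $N$ is exactly $\tan2\Phi$.
2. If $\pi/4<\Phi<\pi/2$, then $\bar A$ has spectral radius greater than $1$ for all small $h$.

Consequently, for every $n$ and every $\theta'>\sin^2(\pi/(4n))$, some stationary problem with $n$ states has $\theta<\theta'$ at all horizons and an unstable true closed loop.

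*Proof.* In the first case, Theorem 1 and Lemma 8 give the upper bound. For the lower bound, hold the state at $x=\Sigma w$. By (16) and Lemma 7, this requires $d_0=x$ and

$$d_i=(I-\bar A)x=ht+O(h^2)\qquad(i\ge1).$$

By (15), $A\Delta_iA^T$ dominates both $h\,tt^T$ and a fixed positive multiple of $h^2I$. Since $Ad_i=ht+O(h^2)$, we obtain $\|d_i\|_{\Delta_i^{-1}}\le\sqrt h+O(h)$.

The control is $Kx=-B^TW\bar Ax=-B^T(w+O(h))$. Each nonterminal stage therefore costs

$$h(\mathbf 1^Tw)^2+O(h^2)=h\tan^2 2\Phi+O(h^2).$$

Letting $N\to\infty$ and then $h\to0$ proves the first claim.

In the second case, $z^T\Xi z<0$ by Lemma 7. The symmetric matrix $Y=-\Lambda^{1/2}\Xi\Lambda^{1/2}$ thus has a positive eigenvalue. By (16), $\bar A$ is similar to $I+hY+O(h^2)$, which proves the second claim.

For the final statement, choose the angles $\arctan t_a$ distinct and slightly larger than $\pi/(4n)$, and apply Lemma 8. ∎

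A change of state coordinates turns $\Delta_i$ into $\eta^{-1}I$ without affecting $\theta$ or stability. By Lemma 2, the constant in the rule $\eta>\gamma^2\cot^2(\pi/(4n))$ is therefore optimal as well.

**Theorem 4.** There is an absolute constant $C_0$ such that, for every sufficiently large $N$, some stationary problem with horizon $N$ has

$$\theta\le\frac{C_0}{\log^2N}\qquad\text{and}\qquad f(\hat v)\ge\tfrac12e^{\sqrt N}f^*>0,$$

for $q=0$, $c_1=\dots=c_N=0$, and a suitable initial state $c_0$.

*Proof.* Use Example 2 with $\{t_1,\dots,t_n\}=\{2b/n^2:1\le b\le n\}$ and $n$ large. Lemma 8 gives $\theta\le4/n^2$. As $n\to\infty$, $\Phi\to1$, so eventually $z^T\Xi z\le-1/3$.

The coefficient in (14) associated with the pole $-2b/n^2$ has absolute value

$$\frac{2b}{n^2}\cdot\frac{(n+b)!}{b!\,b!\,(n-b)!}\le\frac2n\,9^n.$$

Also, $\|z\|\le\|g\|$ and $n^{-2}I\preceq\Lambda\preceq I$. Testing $Y$ on $\Lambda^{-1/2}z$ shows that its largest eigenvalue is at least $\varepsilon=e^{-C_1n}$, for an absolute constant $C_1>0$.

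We have $\|X\|\le n$ and $\|T\|\le1$. For $h\le1/(10n)$, Neumann series bound the remainder in (16) by $O(h^2n^2)$, with an absolute constant. Hence

$$\|\Lambda^{1/2}\bar A\Lambda^{-1/2}-(I+hY)\|=O(h^2n^3).$$

The matrix $I+hY$ is symmetric. By the Bauer–Fike theorem and continuity of eigenvalues, each of its eigenvalues lies within $2n$ times this error of an eigenvalue of $\bar A$. Take $h$ to be a small absolute multiple of $\varepsilon/n^4$. The spectral radius $\rho$ of $\bar A$ then satisfies

$$\rho\ge1+h\varepsilon/2\ge1+e^{-C_2n}$$

for an absolute constant $C_2$.

Now choose $n=\lfloor\log N/(2C_2)\rfloor$. Then $\theta=O(1/\log^2N)$ and $\rho^{2N}\ge(1+N^{-1/2})^{2N}\ge e^{\sqrt N}$. The operator norm induced by $\|\cdot\|_P$ dominates the spectral radius, so some $c_0\ne0$ satisfies

$$2f(\hat v)\ge\|\bar A^Nc_0\|^2_P\ge e^{\sqrt N}\|c_0\|_P^2\ge\tfrac12e^{\sqrt N}\|c_0\|^2.$$

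The last step uses $P\succeq W\succeq\frac12I$.

Finally, $AA^T=I+BB^T$ makes $I$ a fixed point of the unregularized Riccati recursion. Since $Q_N\preceq I$, we get $2f^*\le\|c_0\|^2$. Moreover, $f^*>0$ because $A$ is nonsingular and $Q_N\succ0$. ∎

## VII. Conclusion

No fixed accuracy of the regularized Newton step makes its gains a good controller for all problems. For convex dual-regularized LQR problems, we showed that:

- the closed-loop gain is at most $\tan(2\sum_a\phi_a)$ when $\sum_a\phi_a<\pi/4$, and neither the bound nor the threshold can be improved;
- with $n$ states and arbitrary horizon, the threshold on the contraction factor is exactly $\sin^2(\pi/(4n))$;
- with horizon $N$ and arbitrary dimension, the threshold has order $1/\log^2N$;
- the guarantee can be certified from the Riccati factorization by one additional scan.

The proofs require positive semidefinite stage Hessians. The inertia certificate of [1] also admits indefinite ones, and we leave that case open.
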